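# An elementary proof of the optimal rates for expectile regression with functional response in reproducing kernel Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Tu, Bao, Jiang and Kong (2025) give minimax rates for penalized expectile function-on-scalar regression from $n$ curves observed at $m$ points each. Under uniform random design, for a continuous kernel with eigenvalues of order $k^{-2r}$, $r>1/2$, the rate is $(nm)^{-2r/(2r+1)}+n^{-1}$. Under a fixed design with comparable gaps, for the Sobolev space of integer order $r$, it is $m^{-2r}+n^{-1}$. We give a short, self-contained proof of these results for every expectile level. The upper bounds hold uniformly over balls of the space and come from one convexity inequality and variance calculations. They require only a nonsingular second moment matrix for the covariates, and errors with zero conditional expectile and bounded conditional variance. The lower bounds hold over the same balls, for an explicit Gaussian error law, and come from one comparison of volumes. No linearization of the estimator, exponential concentration inequality, packing set or spline theory is used.

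*Key words and phrases:* expectile, functional regression, minimax rate, reproducing kernel Hilbert space, varying-coefficient model.

## 1. Introduction

Many studies record a curve for each subject and ask how it depends on a few scalar characteristics; see Ramsay and Silverman (2005). A standard description is the varying-coefficient model with functional response,

$$y_{ij}=x_i^T\beta_0(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}$$

Here $x_i\in\mathbb R^p$ is a covariate, $T_{ij}\in[0,1]$ is a sampling point, and the components of $\beta_0$ lie in a reproducing kernel Hilbert space (RKHS). Errors on the same curve may be strongly dependent.

The optimal rates for such data go back to Cai and Yuan (2011), who treated a Sobolev mean function under both fixed and random designs. Reimherr, Sriperumbudur and Kang (2019) obtained the random design rate for least squares regression on bounded covariates in a general RKHS. More recently, Gupta and Sriperumbudur (2026) covered spectral estimators of the mean under fourth moment conditions. All of these estimators are linear in the responses.

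Asymmetric losses, such as the expectile loss of Newey and Powell (1987), lead to nonlinear estimators. Zhang et al. (2022) studied the quantile version of (1.1). Kalogridis and Van Aelst (2021) analyzed M-type smoothing splines without covariates, including expectile splines; their fixed design theorem needs a penalty parameter of order at least $m^{-2r}$. For ordinary regression in an RKHS, Kalogridis (2026) linearizes the loss and bounds the remainder by the contraction principle. For expectiles in (1.1), the main result of Liu et al. (2025) consists of four theorems, a lower and an upper bound under each design.

In this paper we prove all four from two short lemmas. Three observations shorten the argument.

1. The expectile loss exceeds its tangent line by a fixed quadratic. After this inequality is applied once, the nonlinearity plays no further role. What remains is a linear form and a sum of squares, in which large covariates may simply be shrunk.
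2. Under random design, the crude variance bound for that sum of squares is only $O(1)$ at the optimal penalty. Uniform convergence in Mercer's theorem improves it to $o(1)$. Markov's inequality then does the work of a concentration inequality, with no assumption on the eigenfunctions.
3. Each term of each lower bound comes from a ball in a finite-dimensional subspace, so one volume argument handles them all. It replaces the Varshamov–Gilbert packing of Liu et al. (2025) and the use of Assouad's lemma by Cai and Yuan (2011).

The contribution is this route, and the individual tools are known. Comparing the criterion at the estimator and at the truth is the usual basic inequality (van de Geer, 2000). The closest technique to ours is the second moment analysis of Gu (2013, Chapter 9), which assumes bounded fourth moments of the eigenfunctions. The effective dimension and Hilbert–Schmidt bounds for normalized covariance operators appear in Caponnetto and De Vito (2007). The separation of between-curve and within-curve variance, and the use of the minimum norm property under fixed design, follow Cai and Yuan (2011). The volume argument is due to Duchi and Wainwright (2013). Of the supplement to Liu et al. (2025) we have seen only the opening of the proof of Theorem 1, so we make no step-by-step comparison with the remainder.

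Section 2 defines the estimator and the sampling model and states the theorems. Section 3 concludes. Complete proofs are in the Supplementary Material that follows it.

## 2. Methodology

### 2.1 Penalized RKHS estimator

Let $\mathcal H$ be an RKHS on $[0,1]$ with continuous kernel $K$. For $g=(g^1,\dots,g^p)^T\in\mathcal H^p$, write $\|g\|_{\mathcal H}^2=\sum_l\|g^l\|_{\mathcal H}^2$ and $\|g\|_2^2=\int_0^1|g(t)|^2dt$. Put $N=nm$.

We use Mercer's theorem in the following form (Steinwart and Christmann, 2008, Theorems 4.49 and 4.51). There are eigenvalues $\nu_1\ge\nu_2\ge\dots>0$ and continuous eigenfunctions $\phi_k$, orthonormal in $L^2$, such that $\{\sqrt{\nu_k}\phi_k\}$ is an orthonormal basis of $\mathcal H$ and $\sum_k\nu_k\phi_k(t)^2$ converges uniformly to $K(t,t)$. Consequently,

$$\omega_\lambda:=\sup_{t\in[0,1]}\sum_k\frac{\lambda}{\nu_k+\lambda}\,\nu_k\phi_k(t)^2\longrightarrow0\qquad\text{as }\lambda\downarrow0. \tag{2.1}$$

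Indeed, each term tends to zero uniformly in $t$, and the tails are dominated by those of the Mercer series.

Fix $\tau\in(0,1)$ and let $\rho(z)=|\tau-\mathrm I(z<0)|\,z^2$.

**Definition 1** (Liu et al., 2025). *For $\lambda>0$, the penalized expectile RKHS estimator $\hat\beta_\lambda$ is the minimizer over $\mathcal H^p$ of*

$$L(\beta)=\frac1N\sum_{i,j}\rho\{y_{ij}-x_i^T\beta(T_{ij})\}+\lambda\|\beta\|_{\mathcal H}^2 .$$

The minimizer exists and is unique because $L$ is continuous and strongly convex.

### 2.2 Sampling model

Under *random design*, the $T_{ij}$ are independent and uniform on $[0,1]$. Under *fixed design*, $T_{ij}=t_j$, where $0=t_1<\dots<t_m=1$.

To cover both error processes and measurement noise, we represent subject $i$ by a random element $U_i$ that includes $x_i$, and write

$$\varepsilon_{ij}=\varepsilon_{ij}(T_{ij}),\qquad \varepsilon_{ij}(t)=F(U_i,\zeta_{ij},t),$$

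with $F$ measurable. The $U_i$ are i.i.d., the $\zeta_{ij}$ are i.i.d., and the families $(U_i)$, $(\zeta_{ij})$ and $(T_{ij})$ are independent. Since $U_i$ may contain an entire error curve, neither its smoothness nor the dependence along it is restricted. The law of $x_i$ is fixed, while that of the errors may vary with $n$ and $m$.

### 2.3 Optimal rate of convergence

The assumptions are as follows.

**(A1)** All eigenvalues of $E(x_ix_i^T)$ lie in $[c,1/c]$ for some $c>0$.

**(A2)** For each $t$, conditionally on $x_i$, the error $\varepsilon_{ij}(t)$ has $\tau$-expectile zero and variance at most $\sigma_0^2$, where $0<\sigma_0<\infty$.

Condition (A2) enters only through the score $\eta_{ij}(t)=\rho'\{\varepsilon_{ij}(t)\}x_i$. A zero expectile means that $\rho'\{\varepsilon_{ij}(t)\}$ has conditional mean zero. Its conditional variance is at most $4\sigma_0^2$, since $\rho'$ is 2-Lipschitz. Hence

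$$E\eta_{ij}(t)=0,\qquad E|\eta_{ij}(t)|^2\le\sigma^2:=4p\sigma_0^2/c. \tag{2.2}$$

For the lower bounds, fix a nonzero $w\in\mathcal H$ with $w^2\le1/2$, let $z_\tau$ be the $\tau$-expectile of the standard normal law, and take

$$\varepsilon_{ij}(t)=\sigma_0\Big\{w(t)\,\xi_i+\sqrt{1-w(t)^2}\;\zeta_{ij}-z_\tau\Big\}. \tag{2.3}$$

Here the $\xi_i$ and $\zeta_{ij}$ are standard normal, independent of each other and of the covariates and sampling points. These errors satisfy (A2) with variance exactly $\sigma_0^2$.

Fix $R>0$, and put

$$\mathcal B=\{\beta\in\mathcal H^p:\|\beta\|_{\mathcal H}\le R\},\qquad \Delta_{\rm ran}=N^{-2r/(2r+1)}+n^{-1},\qquad \Delta_{\rm fix}=m^{-2r}+n^{-1}.$$

Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\tau,R,\sigma_0,K,w$, the law of $x_i$ and the constants in the hypotheses. Infima over $\tilde\beta$ range over all estimators. We begin with random design.

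**Theorem 1.** *Let $\nu_k\asymp k^{-2r}$ with $r>1/2$, let (A1) hold, and let the errors be given by (2.3). Under random design there is $b>0$ such that, for all $n,m$ and $0<a<b$,*

$$\inf_{\tilde\beta}\sup_{\beta_0\in\mathcal B}P\big(\|\tilde\beta-\beta_0\|_2^2>a\Delta_{\rm ran}\big)\ge1-\frac4{\log(b/a)}.$$

**Theorem 2.** *Let $\nu_k\lesssim k^{-2r}$ with $r>1/2$, let (A1) and (A2) hold, and let $\lambda\asymp N^{-2r/(2r+1)}$. Under random design, for all $n,m$ and $a>0$,*

$$\sup_{\beta_0\in\mathcal B}P\big(\|\hat\beta_\lambda-\beta_0\|_2^2>a\Delta_{\rm ran}\big)\lesssim\frac1a+\frac1n+\omega_\lambda .$$

Under fixed design, $\mathcal H$ is the Sobolev space $\mathcal W_2^r$ of integer order $r\ge1$, with $\|f\|_{\mathcal H}^2=\|f\|_2^2+\|f^{(r)}\|_2^2$.

**Theorem 3.** *Let $\mathcal H=\mathcal W_2^r$, let (A1) hold, and let the errors be given by (2.3). There is $b>0$ such that, for every fixed design, all $n$ and $0<a<b$,*

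$$\inf_{\tilde\beta}\sup_{\beta_0\in\mathcal B}P\big(\|\tilde\beta-\beta_0\|_2^2>a\Delta_{\rm fix}\big)\ge1-\frac4{\log(b/a)}.$$

*The same holds without (A1) if the errors in (2.3) are multiplied by $1+|x_i|$.*

**Theorem 4.** *Let $\mathcal H=\mathcal W_2^r$, let (A1) and (A2) hold, and let $0<\lambda\lesssim\Delta_{\rm fix}$. Under a fixed design with $t_{j+1}-t_j\asymp1/m$, for all $n$, $m>r$ and $a>0$,*

$$\sup_{\beta_0\in\mathcal B}P\big(\|\hat\beta_\lambda-\beta_0\|_2^2>a\Delta_{\rm fix}\big)\lesssim\frac1a+\frac1n .$$

Let $n,m\to\infty$, and then let $a\to0$ in the lower bounds and $a\to\infty$ in the upper bounds. In view of (2.1), the limits are one and zero respectively. These are the conclusions of Theorems 1–4 of Liu et al. (2025).

**Remark.** Three points left implicit in the original statements are made explicit here.

(i) The original parameter set is called a compact subset of $\mathcal H$. Every norm-compact set lies in a ball, so Theorems 2 and 4 cover all such sets. The lower bounds are false for an arbitrary compact set, such as a single point. We prove them for balls of any radius, which are compact in the uniform norm. The original proof of Theorem 1 likewise takes its alternatives from the unit ball.

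(ii) The lower bounds require a choice of error law, and the original proof of Theorem 1 also chooses a Gaussian one. For example, if the errors do not involve $U_i$, then $\bar\mu=0$ in the proof of Theorem 2 below, and $n^{-1}$ disappears from the rate.

(iii) We read (A2) conditionally on the covariate and the location, so that $x^T\beta_0(t)$ is the conditional expectile of the response. This includes errors independent of the covariates, as well as heteroscedastic errors with bounded conditional variance.

## 3. Conclusion

The optimal rates for the penalized expectile estimator follow from convexity, second moments and a comparison of volumes. The argument also gives finite-sample probability bounds, and under random design it does not need $m$ to grow. For the upper bounds, the loss matters only through its strong convexity and the score conditions (2.2).

## Supplementary Material

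### S1 Optimal rate of convergence under random design

Write $P_\beta$ for the law of the data when $\beta_0=\beta$, and KL for the Kullback–Leibler divergence. Both lemmas in this section hold under either design. The first is a form of the continuum Fano inequality of Duchi and Wainwright (2013). For direct proofs of such inequalities, see also Gerchinovitz, Ménard and Stoltz (2020).

**Lemma 1.** *Let $V\subset\mathcal H^p$ be a subspace of dimension $d\ge1$, let $\delta>0$, and put $\Theta=\{\beta\in V:\|\beta\|_2\le\delta\}$. Suppose that $\mathrm{KL}(P_\beta,P_0)\le d$ on $\Theta$. Then, for every estimator $\tilde\beta$ and $0<q<1$,*

$$\inf_{\beta\in\Theta}P_\beta\big(\|\tilde\beta-\beta\|_2\le q\delta\big)\le\frac2{\log(1/q)}.$$

*Proof.* Let $A_\beta$ be the displayed event, and put $s=d\log(1/q)$. By Jensen's inequality,

$$sP_\beta(A_\beta)-d\le E_\beta\log\frac{e^{s\mathrm I(A_\beta)}}{dP_\beta/dP_0}\le\log E_0e^{s\mathrm I(A_\beta)}\le q^{-d}P_0(A_\beta).$$

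For fixed data, the points $\beta\in V$ for which $A_\beta$ occurs lie in a ball of radius $q\delta$ about the $L^2$ projection of $\tilde\beta$ on $V$. They therefore fill at most a fraction $q^d$ of the volume of $\Theta$. By Fubini's theorem, the right side has average at most one over $\Theta$. Hence $s\inf_\beta P_\beta(A_\beta)\le d+1\le2d$. ∎

**Proof of Theorem 1.** Identify $f\in\mathcal H$ with $(f,0,\dots,0)^T$. Shifting a standard normal vector by $v$ gives divergence $|v|^2/2$, and applying a measurable map cannot increase divergence. We use these facts conditionally on the covariates and sampling points. Below, $b_0>0$ is a sufficiently small constant.

*The term $n^{-1}$.* By (2.3), changing $\beta_0$ from $0$ to $sw$, with $s\in\mathbb R$, has the same effect on the data as shifting each $\xi_i$ by $sx_{i1}/\sigma_0$. Thus

$$\mathrm{KL}(P_{sw},P_0)\le\frac{ns^2}{2c\sigma_0^2}.$$

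Take $V=\operatorname{span}(w)$ and $\delta=b_0n^{-1/2}$. Then $\Theta\subset\mathcal B$, and Lemma 1 applies with $d=1$.

*The term $N^{-2r/(2r+1)}$.* Changing $\beta_0$ from $0$ to any $f\in\mathcal H$ has the same effect as shifting each $\zeta_{ij}$ by $x_{i1}f(T_{ij})\big/\big\{\sigma_0\sqrt{1-w(T_{ij})^2}\big\}$. Thus

$$\mathrm{KL}(P_f,P_0)\le\frac{N\|f\|_2^2}{c\sigma_0^2}.$$

Take $d=\lceil N^{1/(2r+1)}\rceil$, $V=\operatorname{span}(\phi_1,\dots,\phi_d)$ and $\delta=b_0d^{-r}$. On $\Theta$ we have $\|f\|_{\mathcal H}^2\le\delta^2/\nu_d\lesssim b_0^2$ and $N\|f\|_2^2\le b_0^2d$. Again $\Theta\subset\mathcal B$, and Lemma 1 applies.

The larger of the two radii satisfies $\delta^2\ge b\Delta_{\rm ran}$ for a constant $b>0$. Lemma 1 with $q=\sqrt{a/b}$ gives the theorem. ∎

For the upper bounds, put $h=\hat\beta_\lambda-\beta_0$ and $\kappa=\min(\tau,1-\tau)$. For $g\in\mathcal H^p$, define

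$$Q(g)=\frac1N\sum_{i,j}\{x_i^Tg(T_{ij})\}^2,\qquad Z(g)=\frac1N\sum_{i,j}\eta_{ij}(T_{ij})^Tg(T_{ij}).$$

**Lemma 2.** *Let $\beta_0\in\mathcal B$. Suppose that a seminorm $\|\cdot\|_*$ and numbers $W\ge0$ and $0<\gamma\le1$ satisfy*

$$Z(g)\le W\|g\|_*,\qquad \gamma\|g\|_*^2\le Q(g)+\lambda\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H^p.$$

*Then $\|h\|_*\le(W+2R\sqrt\lambda)/(\kappa\gamma)$.*

*Proof.* The function $\rho(z)-\kappa z^2$ is convex and differentiable, so

$$\rho(z-v)\ge\rho(z)-\rho'(z)v+\kappa v^2.$$

Apply this with $z=\varepsilon_{ij}$ and $v=x_i^Th(T_{ij})$ in the inequality $L(\beta_0+h)\le L(\beta_0)$. This gives

$$\kappa Q(h)+\lambda\|h\|_{\mathcal H}^2\le Z(h)-2\lambda\langle\beta_0,h\rangle_{\mathcal H}.$$

Let $A=\{Q(h)+\lambda\|h\|_{\mathcal H}^2\}^{1/2}$, so that $\|h\|_*\le A/\sqrt\gamma$. The left side is at least $\kappa A^2$, and the right side is at most $(W/\sqrt\gamma+2R\sqrt\lambda)A$. Hence $\kappa A\le W/\sqrt\gamma+2R\sqrt\lambda$, and the claim follows. ∎

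**Proof of Theorem 2.** We apply Lemma 2 with $\|g\|_*^2=\|g\|_2^2+\lambda\|g\|_{\mathcal H}^2$.

*Step 1: coordinates.* Put $\alpha_k=\nu_k/(\nu_k+\lambda)$. The functions $\sqrt{\alpha_k}\phi_k$ form an orthonormal basis of $\mathcal H$ for this norm. Let $\Phi(t)=(\sqrt{\alpha_k}\phi_k(t))_{k\ge1}\in\ell^2$. Each $g\in\mathcal H^p$ then has a coefficient array $\theta\in\mathbb R^p\otimes\ell^2$ such that

$$|\theta|=\|g\|_*,\qquad x^Tg(t)=\langle\theta,\,x\otimes\Phi(t)\rangle\quad\text{for all }x\in\mathbb R^p,\ t\in[0,1].$$

Here $\otimes$ is the outer product and $|\cdot|$ is the root sum of squares of the entries. By the eigenvalue bound, the choice of $\lambda$ and (2.1),

$$\int_0^1|\Phi|^2=\sum_k\alpha_k\lesssim\int_0^\infty\frac{ds}{1+\lambda s^{2r}}\lesssim\lambda^{-1/(2r)}\lesssim N\lambda,\qquad \sup_t|\Phi(t)|^2=\frac{\omega_\lambda}\lambda. \tag{S.1}$$

Let $\mathcal U=(U_1,\dots,U_n)$. Suppose that $X_{ij}$ is a square integrable function of $(U_i,\zeta_{ij},T_{ij})$ with values in a separable Hilbert space, the function being the same for all $i,j$. Given $\mathcal U$ the $X_{ij}$ are independent, so their conditional variances add. Their average $\bar X$ therefore satisfies

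$$E\big|\bar X-E(\bar X\mid\mathcal U)\big|^2\le N^{-1}E|X_{11}|^2. \tag{S.2}$$

We use this once for each hypothesis of Lemma 2.

*Step 2: the linear form.* Take $X_{ij}=\eta_{ij}(T_{ij})\otimes\Phi(T_{ij})$ and $W=|\bar X|$. Then $Z(g)=\langle\theta,\bar X\rangle\le W\|g\|_*$. The $k$th coordinate of $E(\bar X\mid\mathcal U)$ is $\sqrt{\alpha_k}\int_0^1\bar\mu\,\phi_k$, where

$$\bar\mu(t)=\frac1n\sum_iE\{\eta_{i1}(t)\mid U_i\}.$$

By (2.2), $\bar\mu(t)$ is an average of independent centered vectors, and $E|\bar\mu(t)|^2\le\sigma^2/n$. Since $\alpha_k\le1$, Bessel's inequality gives $|E(\bar X\mid\mathcal U)|\le\|\bar\mu\|_2$. Together with (S.2), (2.2) and (S.1), this yields

$$EW^2\le\frac{\sigma^2}n+\frac{\sigma^2}N\int_0^1|\Phi|^2\lesssim\frac1n+\lambda. \tag{S.3}$$

*Step 3: the quadratic form.* Put $u_i=x_i/(1+|x_i|)$ and $S=n^{-1}\sum_iu_iu_i^T$. Because $u_i$ is a positive multiple of $x_i$, (A1) implies that $ES$ is positive definite. Let $3\gamma$ be its smallest eigenvalue. Since $|u_i|\le1$, we have $3\gamma\le1$ and $E|S-ES|^2\le1/n$.

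Let $v_{ij}=u_i\otimes\Phi(T_{ij})$, and consider the operator $M=N^{-1}\sum_{i,j}v_{ij}\otimes v_{ij}$. Then

$$Q(g)\ge\langle\theta,M\theta\rangle,\qquad \langle\theta,E(M\mid\mathcal U)\theta\rangle=\int_0^1g(t)^TSg(t)\,dt.$$

For operators, $|\cdot|$ is the Hilbert–Schmidt norm, which dominates the operator norm. By (S.2) and (S.1),

$$E\big|M-E(M\mid\mathcal U)\big|^2\le\frac1N\int_0^1|\Phi|^4\le\frac{\omega_\lambda}{N\lambda}\int_0^1|\Phi|^2\lesssim\omega_\lambda .$$

Let $G$ be the event that $|S-ES|\le\gamma$ and $|M-E(M\mid\mathcal U)|\le\gamma$. Markov's inequality gives $P(G^c)\lesssim n^{-1}+\omega_\lambda$. On $G$, for every $g\in\mathcal H^p$,

$$Q(g)+\lambda\|g\|_{\mathcal H}^2\ge2\gamma\|g\|_2^2-\gamma\|g\|_*^2+\lambda\|g\|_{\mathcal H}^2\ge\gamma\|g\|_*^2 .$$

Lemma 2 now shows that $\|h\|_2^2\lesssim W^2+\lambda$ on $G$, for every $\beta_0\in\mathcal B$. By (S.3), $E(W^2+\lambda)\lesssim\Delta_{\rm ran}$. Markov's inequality completes the proof. ∎

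### S2 Optimal rate of convergence under fixed design

**Proof of Theorem 3.** The construction for $n^{-1}$ in the proof of Theorem 1 did not use the design, and it applies unchanged. If the errors are multiplied by $1+|x_i|$, the shift of $\xi_i$ has absolute value at most $|s|/\sigma_0$, so (A1) is not needed.

For the term $m^{-2r}$ we count dimensions, as in the theory of widths (Pinkus, 1985). The span of $\cos(\pi kt)$, $0\le k\le m$, has dimension $m+1$, so it contains a nonzero $f$ that vanishes at $t_1,\dots,t_m$. These cosines are orthogonal in $L^2[0,1]$, and so are their $r$th derivatives. Hence

$$\|f\|_{\mathcal H}^2\le\{1+(\pi m)^{2r}\}\|f\|_2^2 .$$

Take $V=\operatorname{span}(f)$ and $\delta=b_0m^{-r}$, with $b_0$ small. Then $\Theta\subset\mathcal B$ and $P_\beta=P_0$ throughout $\Theta$, so Lemma 1 applies. The larger of the two radii satisfies $\delta^2\ge b\Delta_{\rm fix}$ for a constant $b>0$, and we again take $q=\sqrt{a/b}$. ∎

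**Proof of Theorem 4.** We apply Lemma 2 with $\|g\|_*^2=m^{-1}\sum_j|g(t_j)|^2$.

*Step 1: the error at the sampling points.* Put $\bar\eta_j=n^{-1}\sum_i\eta_{ij}(t_j)$ and $W^2=m^{-1}\sum_j|\bar\eta_j|^2$. The Cauchy–Schwarz inequality gives $Z(g)\le W\|g\|_*$, and (2.2) gives $EW^2\le\sigma^2/n$.

With $S$ and $\gamma$ as in the proof of Theorem 2, let $G=\{|S-ES|\le\gamma\}$. Then $P(G^c)\lesssim1/n$, and on $G$,

$$Q(g)\ge\frac1m\sum_jg(t_j)^TSg(t_j)\ge\gamma\|g\|_*^2.$$

By Lemma 2,

$$\|h\|_*^2\lesssim W^2+\lambda\qquad\text{on }G. \tag{S.4}$$

*Step 2: the norm of the error.* Choose a constant $b_1>0$ such that every gap is at least $b_1/m$. Fix a smooth function $\chi$ supported in $(-b_1/2,b_1/2)$ with $\chi(0)=1$, and set

$$f(t)=\sum_jh(t_j)\,\chi\{m(t-t_j)\}.$$

The summands have disjoint supports, so $f(t_j)=h(t_j)$ and $\|f\|_{\mathcal H}^2\lesssim m^{2r}\|h\|_*^2$. The functions $\beta_0+f$ and $\hat\beta_\lambda$ have the same residuals. Since $\hat\beta_\lambda$ minimizes $L$ and $\lambda>0$, it follows that $\|\hat\beta_\lambda\|_{\mathcal H}\le\|\beta_0+f\|_{\mathcal H}$. Thus, however small $\lambda$ is,

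$$\|h\|_{\mathcal H}^2\lesssim R^2+m^{2r}\|h\|_*^2. \tag{S.5}$$

*Step 3: the error between the sampling points.* We need the standard sampling inequality (see, for example, Wendland and Rieger, 2005)

$$\|h\|_2^2\lesssim\|h\|_*^2+m^{-2r}\|h^{(r)}\|_2^2. \tag{S.6}$$

To prove it, let $I_j=[t_j,t_{j+r}]$ for $1\le j\le m-r$, and let $h_j$ be the Taylor polynomial of $h$ at $t_j$ of degree $r-1$. The integral form of the remainder and the Cauchy–Schwarz inequality give

$$D_j^2:=\sup_{I_j}|h-h_j|^2\lesssim m^{1-2r}\int_{I_j}|h^{(r)}|^2.$$

The polynomial $h_j$ equals its Lagrange interpolant at $t_j,\dots,t_{j+r}$. Because the gaps are comparable, the Lagrange basis polynomials are bounded on $I_j$ by a constant. Hence $\sup_{I_j}|h|\lesssim D_j+\sum_{l=j}^{j+r}|h(t_l)|$, and so

$$\int_{I_j}|h|^2\lesssim\frac1m\sum_{l=j}^{j+r}|h(t_l)|^2+m^{-2r}\int_{I_j}|h^{(r)}|^2.$$

The intervals $I_j$ cover $[0,1]$, and no point lies in more than $r+1$ of them. Summing over $j$ proves (S.6).

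Combining (S.4)–(S.6) gives $\|h\|_2^2\lesssim W^2+\lambda+m^{-2r}$ on $G$, for every $\beta_0\in\mathcal B$. The right side has expectation $\lesssim\Delta_{\rm fix}$, and Markov's inequality completes the proof. ∎

## References

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* 39(5), 2330–2355.

Caponnetto, A. and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7(3), 331–368.

Duchi, J. C. and M. J. Wainwright (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Gerchinovitz, S., P. Ménard, and G. Stoltz (2020). Fano's inequality for random variables. *Statistical Science* 35(2), 178–201.

Gu, C. (2013). *Smoothing Spline ANOVA Models* (2nd ed.). Springer.

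Gupta, N. and B. K. Sriperumbudur (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

Kalogridis, I. and S. Van Aelst (2021). Robust optimal estimation of location from discretely sampled functional data. arXiv:2008.00782.

Liu, Y., W. Tu, Y. Bao, B. Jiang, and L. Kong (2025). Asymmetric estimation for varying-coefficient additive model with functional response in reproducing kernel Hilbert space. *Statistica Sinica*, doi:10.5705/ss.202022.0206.

Newey, W. K. and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica* 55(4), 819–847.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

Ramsay, J. O. and B. W. Silverman (2005). *Functional Data Analysis* (2nd ed.). Springer.

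Reimherr, M., B. Sriperumbudur, and H. B. Kang (2019). Optimal function-on-scalar regression over complex domains. arXiv:1902.07284.

Steinwart, I. and A. Christmann (2008). *Support Vector Machines*. Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Wendland, H. and C. Rieger (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik* 101, 729–748.

Zhang, Z., X. Wang, L. Kong, and H. Zhu (2022). High-dimensional spatial quantile function-on-scalar regression. *Journal of the American Statistical Association* 117(539), 1563–1578.
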